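\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\newtheorem{rema}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\F{{\mathcal F}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\1{\mathbf{1}}

\begin{document}

\title{\bf The lower tail of the Bernoulli process on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=\sup_{t\in[0,1]}\sum_{i=1}^n a_i(t)\va_i$, where $\va_i$ are independent symmetric signs and $a_i$ are non-negative, non-decreasing functions. Let $Y$ be the value of the sum at $t=1$. We prove that $\P(X<u)\gs u/\sqrt{u^2+3\E Y^2}$ for all $u>0$, and that equality is attained in every dimension $n$. If the functions are also ordered, as in the conjecture of W.~Szatzschneider, we show that $\P(|Y|\ls u)\ls 300\,\P(X<u)$. This is the small-level counterpart of the L\'evy--Ottaviani inequality. Without the ordering no such comparison holds, even with a dilation of the level.
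\end{abstract}

\section{Introduction}

Throughout, $\va_1,\dots,\va_n$ are independent symmetric signs and $a_1,\dots,a_n:[0,1]\to[0,\infty)$ are non-decreasing functions. We write $a(t)=(a_1(t),\dots,a_n(t))$ and
$$
X_t=\sum_{i=1}^n a_i(t)\va_i,\qquad X=\sup_{t\in[0,1]}X_t,\qquad Y=X_1,\qquad \sigma=\|a(1)\|,
$$
where $\|\cdot\|$ is the Euclidean norm. Szatzschneider \cite{Sza} conjectured that $\P(X\gs u)\ls2\P(Y\gs u)$ for $u>0$, provided that
\begin{equation}\label{order}
a_1(t)\gs a_2(t)\gs\dots\gs a_n(t)\quad\mbox{for all }t\in[0,1]
\end{equation}
and $\sum_i a_i(1)\gs u+2a_1(1)$. If every $a_i$ makes a single jump from $0$ to $a_i(1)$, this is the L\'evy--Ottaviani inequality. Bednorz and Martynek \cite{BM} obtained $\P(X\gs8u)\ls53\P(Y\gs u)$, and their argument needs neither of the two conditions.

Written for the complementary events, the inequality with the factor $2$ reads
\begin{equation}\label{levy}
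\P(X<u)\gs\P(|Y|<u).
\end{equation}
So it also bounds the chance that the process stays below a \emph{small} level. This information disappears when $2$ is replaced by any $C>2$, since the bound is then empty as soon as $\P(|Y|<u)\ls1-2/C$. We ask how small $\P(X<u)$ can be, and whether (\ref{levy}) is true up to a constant. As far as we know, these questions have not been considered.

If the signs are replaced by standard Gaussian variables, there is a quick answer. Since $\langle a(s),a(t)\rangle\gs\|a(s)\|^2$ for $s\ls t$, Slepian's lemma \cite{Sle} compares the process with Brownian motion. This gives the lower bound $\P(\sigma|g|<u)$, where $g$ is standard normal, which behaves like $\sqrt{2/\pi}\,u/\sigma$ for small $u/\sigma$. The next example shows that signs behave differently.

\begin{prop}\label{double}
Let $u>0$, $1\ls k\ls n$, and let $c\in[0,\infty)^n$ satisfy $c_i\gs2^{i-1}u$ for $i\ls k$. Then one can choose the functions $a_i$ so that $a(1)=c$ and $X<u$ only if $\va_1=\dots=\va_k=-1$.
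\end{prop}
\begin{proof}
For $t<1$ put $a_i(t)=2^{i-1}u\1_{\{t\gs i/(k+1)\}}$ if $i\ls k$, and $a_i(t)=0$ if $i>k$. If $j\ls k$ is the first index with $\va_j=1$, then $X_{j/(k+1)}=u(2^{j-1}-\sum_{i<j}2^{i-1})=u$.
\end{proof}

\begin{rema}\label{examples}
Take $k=n$, so that $\P(X<u)=2^{-n}$. If $n$ is even and $c_i=2^{n-1}u$ for all $i$, then $\P(Y=0)$ is of order $n^{-1/2}$. Hence no inequality $\P(|Y|<u/C_1)\ls C_2\P(X<u)$ with universal constants holds for all non-decreasing $a_i$. If instead $c_i=2^{i-1}u$, then $u^2+3\sigma^2=4^nu^2$, and so $\P(X<u)=u/\sqrt{u^2+3\sigma^2}$.
\end{rema}

Our main result says that the second example is extremal.

\begin{theo}\label{main}
For all non-decreasing $a_i:[0,1]\to[0,\infty)$ and all $u>0$,
\begin{equation}\label{sharp}
\P\Big(\sup_{t\in[0,1]}\sum_{i=1}^n a_i(t)\va_i<u\Big)\gs\frac{u}{\sqrt{u^2+3\|a(1)\|^2}}.
\end{equation}
Given $a(1)\neq0$, equality holds for some choice of the functions if and only if the non-zero coordinates of $a(1)$ are $u,2u,\dots,2^{k-1}u$, in some order, for some $k\gs1$.
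\end{theo}

The first example in Remark \ref{examples} violates (\ref{order}). This condition, which was not needed for the upper tail in \cite{BM}, restores (\ref{levy}) up to a constant and with no dilation of the level.

\begin{theo}\label{ordered}
If the non-decreasing functions $a_i:[0,1]\to[0,\infty)$ satisfy (\ref{order}), then for all $u>0$
$$
\sup_{x\in\R}\P(|Y-x|\ls u)\ls300\,\P(X<u).
$$
\end{theo}

Probabilities of staying below a level are well studied for sums of independent variables, see the survey \cite{AS}. For partial sums of centred variables, Marshall \cite{Mar} gave the lower bound $u^2/(u^2+\sigma^2)$, and Denisov, Sakhanenko and Wachtel \cite{DSW} found the exact asymptotics under Lindeberg's condition. Our process is in general not a martingale. Its increments are associated, so the maximal inequality of Newman and Wright \cite{NW} gives $u\P(X\gs u)\ls\E Y\1_{\{X\gs u\}}$. Together with the subgaussian tail of $Y$, this bounds $\P(X<u)$ from below by a multiple of $\delta/\sqrt{\log(1/\delta)}$ for $\delta=u/\sigma\ls1/2$. That is the best estimate we could extract from the literature. Theorem \ref{main} removes the logarithm and gives the optimal constant.

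Theorem \ref{main} is proved in Section 2. There we also show that the Gaussian bound holds up to a factor $1-o(1)$, uniformly in $u$, as $\max_i a_i(1)/\sigma\to0$. Section 3 contains the proof of Theorem \ref{ordered}. In Section 4 we find, up to a logarithmic factor, the least value of $\P(X<u)$ for an arbitrary prescribed vector $a(1)$.

We end with some notation and one classical fact. Let $b_1\gs\dots\gs b_n$ be the coordinates of $a(1)$ in non-increasing order, and let
$$
\sigma_k^2=\sum_{i>k}b_i^2,\qquad 0\ls k\ls n.
$$
For the simple random walk $S_j=\va_1+\dots+\va_j$ we have (see \cite[Chapter III]{Fel})
\begin{equation}\label{ballot}
\P(S_1\ls0,\dots,S_k\ls0)=2^{-k}\binom{k}{\lfloor k/2\rfloor}\gs\frac1{\sqrt{2(k+1)}}.
\end{equation}
The inequality follows from $4^{-l}\binom{2l}{l}\gs1/(2\sqrt l)$ for $l\gs1$.

\section{Resampling}

We look for a martingale that can play the part which Brownian motion plays in the Gaussian case. It will be obtained by occasionally redrawing a sign when its coefficient grows. Assume that $\sigma>0$ and put $\mu=\max_i a_i(1)$.

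The closure of $\{a(t):t\in[0,1]\}$ is compact and totally ordered by the coordinatewise order. For each of the $2^n$ sign vectors, pick a point of this closure at which the supremum $X$ is attained. Adding $0$, $a(1)$ and some intermediate points of $\R^n$, we get a chain
$$
0=a^0\ls a^1\ls\dots\ls a^m=a(1),\qquad X\ls\max_{j\ls m}\langle a^j,\va\rangle,
$$
in which step $j$ changes exactly one coordinate $i_j$, say from $\alpha_j$ to $\beta_j>\alpha_j\gs0$. Let
$$
s_j=\|a^j\|^2,\qquad\Delta_j=s_j-s_{j-1}=\beta_j^2-\alpha_j^2 .
$$
Define a Markov chain $\eta^0,\dots,\eta^m$ on $\{-1,1\}^n$ as follows. The vector $\eta^0$ is uniform. At step $j$ we toss an independent coin and, with probability $1-\alpha_j/\beta_j$, replace the coordinate $i_j$ by a new independent symmetric sign. Nothing else changes. Each $\eta^j$ is then uniform, and the trajectories $(\eta^j_i)_{j\ls m}$, $i=1,\dots,n$, are independent. Let $\F_j$ be generated by $\eta^0,\dots,\eta^j$ and set
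$$
N_j=\langle a^j,\eta^j\rangle,\qquad Z_j=u-N_j,\qquad\tau=\min\{j:Z_j\ls0\},\qquad p=\P(\tau>m),
$$
with $\min\emptyset=\infty$.

Each summand $a^j_i\eta^j_i$ is a discrete skeleton of the parabolic martingale, see \cite{Eme}. The following substitute for Slepian's lemma is an instance of the known extremality of the comonotone coupling, see \cite{Tch}.

\begin{lema}\label{slepian}
We have $\P(X<u)\gs p$.
\end{lema}
\begin{proof}
We replace the trajectories $(\eta_i^j)_{j\ls m}$, one after another, by the constant trajectories $\va_i$, taken independent of the chain. It is enough to check that no replacement decreases the probability that all $m+1$ sums are less than $u$.

Fix all the trajectories except the $i$-th. As $a_i^j\gs0$, the set of signs allowed for it at time $j$ is $\emptyset$, $\{-1\}$ or $\{-1,1\}$. If one of these sets is empty, the conditional probability is $0$ both before and after the replacement. If all of them are $\{-1,1\}$, it is $1$ in both cases. Otherwise it is at most $1/2$ before the replacement and exactly $1/2$ after it.
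\end{proof}

The increments $d_j=N_j-N_{j-1}$ are not conditionally symmetric. However, up to time $\tau$ their third moment has a definite sign on average.

\begin{lema}\label{moments}
For $1\ls j\ls m$ we have $|d_j|\ls2\mu$ and
$$
\E(d_j|\F_{j-1})=0,\qquad\E(d_j^2|\F_{j-1})=\Delta_j,\qquad\E\, d_j^3\1_{\{\tau\gs j\}}\gs0.
$$
\end{lema}
\begin{proof}
Write $\zeta=\eta^{j-1}_{i_j}$. Given $\F_{j-1}$, the increment $d_j$ equals $(\beta_j-\alpha_j)\zeta$ with probability $(\beta_j+\alpha_j)/(2\beta_j)$, and $-(\beta_j+\alpha_j)\zeta$ with probability $(\beta_j-\alpha_j)/(2\beta_j)$. This gives the first three claims, as well as
$$
\E(d_j^3|\F_{j-1})=-2\alpha_j\Delta_j\zeta.
$$
It remains to see that $\E\zeta\1_{\{\tau\gs j\}}\ls0$. Condition on all the coin tosses. Then every $N_l$ is a combination, with non-negative coefficients, of the independent signs drawn during the construction, and $\zeta$ is one of these signs. Changing this sign from $1$ to $-1$ preserves the event $\{\tau\gs j\}=\{N_l<u\mbox{ for all }l<j\}$. The claim follows.
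\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The case $\sigma=0$ is trivial. Let $w=u^2+3\sigma^2$ and
$$
V_j=Z_j\big(3w-Z_j^2-3(\sigma^2-s_j)\big).
$$
Then $V_0=2uw$. Since $Z_j=Z_{j-1}-d_j$, Lemma \ref{moments} gives
$$
\E(V_j-V_{j-1}|\F_{j-1})=-3\Delta_jZ_{j-1}+\E(d_j^3|\F_{j-1})+3\Delta_jZ_{j-1}=\E(d_j^3|\F_{j-1}).
$$
Therefore
\begin{equation}\label{lower}
\E V_{\tau\wedge m}=2uw+\sum_{j=1}^m\E\, d_j^3\1_{\{\tau\gs j\}}\gs2uw.
\end{equation}
If $\tau\ls m$, then $-2\sigma\ls Z_\tau\ls0$. The second factor of $V_\tau$ is thus at least $9\sigma^2-4\sigma^2-3\sigma^2>0$, and so $V_\tau\ls0$. If $\tau>m$, then $Z_m>0$ and
$$
V_m=Z_m(3w-Z_m^2)\ls2w^{3/2},
$$
with equality only for $Z_m=\sqrt w$. By (\ref{lower}) and Lemma \ref{slepian},
\begin{equation}\label{chain}
2uw\ls\E V_{\tau\wedge m}\ls2w^{3/2}p\ls2w^{3/2}\P(X<u),
\end{equation}
which is (\ref{sharp}).

Remark \ref{examples} shows that equality is attained for the vectors listed in the theorem. Conversely, suppose that equality holds. We may discard the coordinates with $a_i(1)=0$. By (\ref{chain}), $\P(X<u)=p$ and $Z_m$ is almost surely constant on $\{\tau>m\}$. With positive probability all the signs $\eta^j_i$ equal $-1$, and then $\tau>m$ and $Z_m=u+\sum_i a_i(1)$. Hence $\eta^m=(-1,\dots,-1)$ almost surely on $\{\tau>m\}$, so $p\ls2^{-n}$.

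It follows that $(-1,\dots,-1)$ is the only sign vector with $X<u$, and that $3\sigma^2=(4^n-1)u^2$. Considering the vector whose only positive sign is the $i$-th, we find $j(i)$ such that
$$
a_i^{j(i)}\gs u+\sum_{l\neq i}a_l^{j(i)}.
$$
Renumber the coordinates so that $j(1)\ls\dots\ls j(n)$. Then $a_i^{j(i)}\gs u+\sum_{l<i}a_l^{j(l)}$, and by induction $a_i(1)\gs a_i^{j(i)}\gs2^{i-1}u$. The value of $\sigma$ forces $a_i(1)=2^{i-1}u$ for every $i$.
\end{proof}

The right-hand side of (\ref{sharp}) is a convex function of $\sigma^2$. For this reason the inequality extends to all symmetric distributions, with the same optimal constant.

\begin{coro}
Let $\xi_1,\dots,\xi_n$ be independent, symmetric and square integrable, and let $v=\sum_i a_i(1)^2\E\xi_i^2$. Then for $u>0$
$$
\P\Big(\sup_{t\in[0,1]}\sum_{i=1}^n a_i(t)\xi_i<u\Big)\gs\frac u{\sqrt{u^2+3v}}.
$$
\end{coro}
\begin{proof}
The sequence $(\xi_i)$ is distributed as $(|\xi_i|\va_i)$, with $\va$ independent of $\xi$. Apply Theorem \ref{main} to the functions $|\xi_i|a_i$, conditionally on $\xi$, and use Jensen's inequality.
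\end{proof}

The gap between the constants $1/\sqrt3$ and $\sqrt{2/\pi}$ is caused by coefficients comparable with $\sigma$. The error in the next estimate is relative, so the estimate remains informative at levels far below the size of a single coefficient.

\begin{theo}\label{small}
If $\sigma>0$ and $\mu=\max_i a_i(1)$, then for all $u>0$
$$
\P(X<u)\gs\big(1-35(\mu/\sigma)^{2/5}\big)\,\P(\sigma|g|<u).
$$
\end{theo}
\begin{proof}
We may assume that $\sigma=1$, so $|d_j|\ls2\mu\ls2$. First we show that
\begin{equation}\label{time}
\sum_{j=1}^m\Delta_j\P(\tau\gs j)=\E s_{\tau\wedge m}\ls34p.
\end{equation}
If $u\gs2$, then $p\gs3/4$ by Kolmogorov's maximal inequality for martingales, and (\ref{time}) is clear. Let $u<2$. Let $\nu$ be the first $j$ with $Z_j\notin(0,2)$, or $\nu=m$ if there is no such $j$, and put $p'=\P(Z_\nu>0)$. Since $\E((N_m-N_\nu)^2|\F_\nu)\ls1$, the same maximal inequality applied after time $\nu$ gives $p\gs3p'/4$. Next, $-2\ls Z_\nu\ls4$ and $\E Z_\nu=u>0$, so $\E(Z_\nu)_-\ls\E(Z_\nu)_+\ls4p'$. Thus
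$$
\E s_\nu=\E N_\nu^2\ls\E Z_\nu^2\ls4\E(Z_\nu)_++2\E(Z_\nu)_-\ls24p'.
$$
As $\tau=\nu$ on $\{Z_\nu\ls0\}$, we get $\E s_{\tau\wedge m}\ls\E s_\nu+p'\ls25p'$, and (\ref{time}) follows.

Now let $U(z,v)=2\Phi(z/\sqrt v)-1$, where $\Phi$ is the distribution function of $g$. Put $\theta=\mu^{2/5}$ and $v_j=1-s_j+\theta$. We have
$$
U(z,v_{j-1})=\E U(z-\sqrt{\Delta_j}\,g,v_j),\qquad|\partial_z^3U(z,v_j)|\ls\theta^{-3/2}.
$$
Given $\F_{j-1}$, the variables $d_j$ and $\sqrt{\Delta_j}\,g$ have the same first two moments, and each has third absolute moment at most $2\mu\Delta_j$. By Taylor's formula,
$$
\E\big(U(Z_j,v_j)\,\big|\,\F_{j-1}\big)\gs U(Z_{j-1},v_{j-1})-\mu\theta^{-3/2}\Delta_j=U(Z_{j-1},v_{j-1})-\theta\Delta_j.
$$
Since $U(z,v)\ls\1_{\{z>0\}}$, summing up to $\tau\wedge m$ and using (\ref{time}) yields
$$
p\gs\E U(Z_{\tau\wedge m},v_{\tau\wedge m})\gs U(u,1+\theta)-34\theta p.
$$
By the concavity of $\Phi$ on $[0,\infty)$ we have $U(u,1+\theta)\gs\P(|g|<u)/\sqrt{1+\theta}$. Finally, $(1+34\theta)^{-1}(1+\theta)^{-1/2}\gs1-35\theta$, and Lemma \ref{slepian} gives the result.
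\end{proof}

\section{Anti-concentration}

The probability $\P(|Y|\ls u)$ may be much larger than $u/\sigma$, so Theorem \ref{main} alone does not give Theorem \ref{ordered}. The Kolmogorov--Rogozin inequality, in the form due to Esseen \cite{Ess}, bounds this probability by a multiple of $\max_k(k+1+\sigma_k^2/u^2)^{-1/2}$. We need the product $(k+1)(1+\sigma_k^2/u^2)$ in place of the sum. This is a refinement in the spirit of Kesten \cite{Kes}, and its proof starts from Esseen's Fourier method.

\begin{theo}\label{anti}
Let $u>0$ and $\Lambda=\min_{0\ls k\ls n}\sqrt{(k+1)(u^2+\sigma_k^2)}$. Then
$$
\sup_{x\in\R}\P(|Y-x|\ls u)\ls\frac{120\,u}{\Lambda}.
$$
\end{theo}
\begin{proof}
Put $\varphi(s)=e^{-u^2s^2/2}\prod_{i=1}^n|\cos b_is|$. By Fourier inversion,
\begin{equation}\label{fourier}
\P(|Y-x|\ls u)\ls\sqrt e\,\E e^{-(Y-x)^2/(2u^2)}\ls u\sqrt{\frac{2e}\pi}\int_0^\infty\varphi(s)\,ds.
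\end{equation}
For $r>0$ let $k=k(r)$ be the number of indices with $b_i>1/r$, and let $y=y(r)=r\sqrt{u^2+\sigma_k^2}$. Recall that $\cos z\ls e^{-z^2/2}$ on $[0,\pi/2]$. Hence for $\pi r/4\ls s\ls\pi r/2$
$$
e^{-u^2s^2/2}\prod_{i>k}|\cos b_is|\ls e^{-\pi^2y^2/32}\ls e^{-3y^2/10}.
$$
For $1\ls i\ls k$ we have $b_ir>1$, so
$$
\int_0^{\pi r/2}|\cos b_is|^k\,ds\ls\frac{\lceil b_ir\rceil}{b_i}\int_0^{\pi/2}\cos^kz\,dz\ls2r\sqrt{\frac\pi{2k}}\ls2r\sqrt{\frac\pi{k+1}}.
$$
By H\"older's inequality, or trivially if $k=0$,
$$
\int_{\pi r/4}^{\pi r/2}\varphi(s)\,ds\ls2r\sqrt{\frac\pi{k+1}}\,e^{-3y^2/10}.
$$
Integrating this against $dr/r$ we obtain
\begin{equation}\label{scales}
\int_0^\infty\varphi(s)\,ds\ls\frac{2\sqrt\pi}{\log2}\int_0^\infty\frac{e^{-3y(r)^2/10}}{\sqrt{k(r)+1}}\,dr.
\end{equation}
To estimate the last integral we change the variable to
$$
h(r)=\Big(r^{-2}+u^2+\sum_{i=1}^n\min\{b_i^2,r^{-2}\}\Big)^{-1/2}=\frac r{\sqrt{k+1+y^2}}.
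$$
The function $h$ is positive, continuous, increasing and piecewise smooth. Except at finitely many points,
$$
h'(r)=\frac{k+1}{(k+1+y^2)^{3/2}}\gs\frac1{\sqrt{k+1}\,(1+y^2)^{3/2}}.
$$
By the definition of $\Lambda$ we also have $\Lambda h(r)\ls\Lambda r/\sqrt{k+1}\ls y$. Since $(1+y^2)^{3/2}\ls6e^{y^2/5}$, the integral on the right of (\ref{scales}) is at most
$$
6\int_0^\infty e^{-\Lambda^2h(r)^2/10}h'(r)\,dr\ls\frac{3\sqrt{10\pi}}\Lambda.
$$
We combine this with (\ref{fourier}) and (\ref{scales}), noting that $\sqrt{2e/\pi}\cdot(2\sqrt\pi/\log2)\cdot3\sqrt{10\pi}<120$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ordered}]
By (\ref{order}) we have $a_i(1)=b_i$. Fix $0\ls k\ls n$. If $k\gs1$ and $S_1,\dots,S_k\ls0$, then summation by parts gives, for every $t$,
$$
\sum_{i=1}^ka_i(t)\va_i=\sum_{j=1}^{k-1}\big(a_j(t)-a_{j+1}(t)\big)S_j+a_k(t)S_k\ls0.
$$
The remaining signs are independent of this event. By (\ref{ballot}) and Theorem \ref{main} applied to $a_{k+1},\dots,a_n$,
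$$
\P(X<u)\gs\frac1{\sqrt{2(k+1)}}\cdot\frac u{\sqrt{u^2+3\sigma_k^2}}.
$$
The best choice of $k$ gives $\P(X<u)\gs u/(\sqrt6\,\Lambda)$. Since $120\sqrt6<300$, the claim follows from Theorem \ref{anti}.
\end{proof}

\section{Doubling}

We have seen that under (\ref{order}) the $k$ largest coefficients can be neutralized at a cost of order $k^{-1/2}$. Without (\ref{order}) one can always pay $2^{-k}$. We show that this is essentially the true cost, whatever the vector $a(1)$ is.

\begin{theo}\label{given}
Fix $u>0$ and $b=(b_1,\dots,b_n)$ with $b_1\gs\dots\gs b_n\gs0$, and let
$$
q=\max_{0\ls k\ls n}\frac{2^{-k}u}{\sqrt{u^2+3\sigma_k^2}}.
$$
Then, with a universal constant $C$,
$$
q\ls\inf\P(X<u)\ls Cq\log(2/q),
$$
where the infimum is over all non-negative, non-decreasing functions with $a(1)=b$.
\end{theo}
\begin{proof}
For the lower bound, require that $\va_1=\dots=\va_k=-1$ and apply Theorem \ref{main} to the other coordinates.

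For the upper bound assume that $u=1$. Put $b_i=\sigma_i=0$ for $i>n$, and let
$$
K=\lceil\log_2(2/q)\rceil,\qquad R=1+\sigma_{2K},\qquad H=4R\sqrt K.
$$
If $b_{2K+1}>2^{K-1}$, then Proposition \ref{double} gives $\P(X<1)\ls2^{-K}\ls q$. Otherwise let $l$ be the least non-negative integer with $2^l\gs b_{2K+1}$, so that $l<K$ and $2^l\ls2R$.

We construct a walk with steps $c_i\va_i$, where $0\ls c_i\ls b_i$ and each index is used at most once. The steps are made at distinct times in $(0,1)$, and we put $a(1)=b$. We say that the walk survives if it stays below $1$, which is necessary for $X<1$. There are three stages.

In the first stage we use the indices $K+1,\dots,K+l$, with steps of sizes $1,2,\dots,2^{l-1}$. These sizes are less than $b_{2K+1}$, so they are allowed. As in Proposition \ref{double}, the walk survives with probability $2^{-l}$, and it is then at distance $2^l$ from the level.

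In the second stage we make the steps $b_i\va_i$, $i>2K$, whose sizes are at most $2^l$. Let $S$ be their sum. The first partial sum of this stage to reach $2^l$, if there is one, is less than $2^{l+1}$. By the symmetry of the later steps, such a partial sum exists with probability at least $2\P(S\gs2^{l+1})$. So the stage is survived with conditional probability at most $\P(|S|<2^{l+1})$. By the Berry--Esseen theorem (or trivially, if $\sigma_{2K}\ls1$) this is at most $C_02^l/R$, with $C_0$ universal. Hence the first two stages are survived with probability at most $C_0/R$. Moreover, by Hoeffding's inequality, outside an event of probability at most $e^{-K}\ls q$ a surviving walk is now at distance at most $2^l+\sqrt{2K}\sigma_{2K}\ls H$ from the level.

For the third stage let $r$ be the largest non-negative integer with $2^r\ls1/(8qKR)$, or $r=0$ if there is none. Then $r\ls K$ and $2^{-r}\ls16qKR$. For $0\ls k<r$ the definition of $q$ gives
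$$
6Kb_{k+1}^2+3R^2\gs1+3\sigma_k^2\gs4^{-k}q^{-2}\gs256\cdot4^{r-1-k}K^2R^2,
$$
and hence $b_{k+1}\gs2^{r-1-k}H$. We may therefore use the indices $r,r-1,\dots,1$ with steps of sizes $H,2H,\dots,2^{r-1}H$. A walk that starts within distance $H$ of the level survives these steps only if all $r$ signs are negative. Altogether,
$$
\P(X<1)\ls q+2^{-r}C_0/R\ls(1+16C_0K)\,q,
$$
which proves the upper bound.
\end{proof}

\begin{rema}
The constant $3$ in Theorem \ref{main} cannot be decreased. We have not tried to optimize the constant $300$ in Theorem \ref{ordered} or the exponent $2/5$ in Theorem \ref{small}, and we do not know the smallest factor that can replace $\log(2/q)$ in Theorem \ref{given}. Theorem \ref{ordered} gives (\ref{levy}) only up to a constant, and we make no claim about the conjecture of \cite{Sza} in its exact form.
\end{rema}

\end{document}
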